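# THE HIDDEN COST OF BUILDING MODELS FROM PRESCRIBED PERTURBATION CURVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A perturbation curve records how a prediction changes when one feature moves and the others stay fixed. Such curves can be inspected after training, or prescribed in advance and guaranteed in every context, as in the recent SLICE models. The plots of an unconstrained model show how far each feature is from its prescription. However, repairing one feature disturbs the others, so meeting all prescriptions at once may cost far more than the plots suggest. We determine exactly when this happens. For independent finite-valued features, squared loss and arbitrary convex families of curves, there are only two regimes. If all families are affine, or all are *bands* (defined by bounds on differences of values), the true cost never exceeds the visible cost. In every other case, the worst-case ratio grows at least exponentially with the number of features. We then price the guarantees of SLICE separately. Certified bounds alone have no hidden cost. Laminar ordering alone has no cost at all: SLICE models are universal approximators in mean square. Prescribing both has an exponential hidden cost for every smooth laminar family except a two-level one. Finally, we exhibit models with nearly affine, tightly bounded curves that Affine SLICE can approximate only with superpolynomially wide certified bounds.

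## 1 INTRODUCTION

**From observed curves to guaranteed curves.** Suppose that the individual conditional expectation (ICE) plots of an accurate model look orderly. Almost every curve for one feature is increasing, almost every curve for a second is convex, and the curves for a third form a narrow fan. We would like a model for which these statements hold in all contexts, including those never plotted. It is tempting to conclude that such a model exists and is almost as accurate, since there is so little to repair.

**Building models from their curves.** Anonymous (2027) proposes to fix the form of the perturbation curves first and to construct the predictor afterwards. In the resulting SLICE models, the curves of each feature form an ordered (*laminar*) family between two certified boundary curves. That paper characterizes an affine subclass, A-SLICE, and names possible loss of accuracy as its first limitation. This raises a question about the whole program: which prescriptions can be imposed without losing more accuracy than the plots reveal?

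**Visible and hidden cost.** For a single feature the answer is immediate. Replace every curve by the nearest allowed curve. The mean squared change is the *visible cost* of that feature, and it can be estimated from its ICE plot. With $N$ features, every input lies on $N$ curves, and the repairs interfere. The *true cost* is the squared distance to the nearest model that meets all prescriptions. Any excess of the true cost over the total visible cost is hidden from a user who checks the plots one at a time.

**Contributions.** First, we classify all convex prescriptions (Theorem 1). Affine families and bands have no hidden cost, while every other choice, including a mixture of these two kinds, has an exponential one. Second, we show that the envelope of finitely many ICE curves can be certified at a small cost (Corollary 1), and that SLICE without prescribed bounds is universal (Theorem 2). Third, we show that order and bounds conflict. We classify smooth laminar families, convex or not, by their hidden cost (Theorem 3). For A-SLICE, the conflict persists even when the model may choose its own families (Theorem 4).

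## 2 Related works

**Inspecting and constraining feature effects** ICE plots (Goldstein et al., 2015) and regional summaries (Herbinger et al., 2024) describe a fitted model on sampled contexts. Additive models (Hastie & Tibshirani, 1986), locally additive models (Gkolemis et al., 2026) and SLICE restrict the curves by construction. Our results relate what the first group measures to what the second group must pay.

**Inequalities along coordinate lines** When only constant curves are allowed, the absence of hidden cost is the inequality of Efron & Stein (1981). The affine case is also known: it is essentially the truncation bound for the higher-order singular value decomposition (De Lathauwer et al., 2000). In property testing, such inequalities are called dimension reduction theorems. Chakrabarty et al. (2014) prove one for derivative bounds in Hamming distance, and Berman et al. (2014) study $L^1$ distance. For squared distance, Ferreira Pinto (2024) proves a directed Poincaré inequality for monotonicity on $[0,1]^N$, using optimal transport in place of a direct tensorization. The closest result to our positive half is due to Fei & Ferreira Pinto (2025), who treat monotonicity on the uniform Boolean cube. Robust testing of product codes (Ben-Sasson & Sudan, 2006) asks a similar question over finite fields. These works concern particular kinds of constraints. We know of no earlier classification of the constraints for which the inequality holds (Table 1).

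Table 1: Bounds on the true cost in terms of the visible cost.

| Result | Families | Distance | Constant | Identifies all valid convex families? |
|---|---|---|---|---|
| Efron & Stein (1981) | Constants | Squared | 1 | ✗ |
| De Lathauwer et al. (2000) | Linear spaces | Squared | 1 | ✗ |
| Chakrabarty et al. (2014) | Derivative bounds | Hamming | 4 | ✗ |
| Fei & Ferreira Pinto (2025) | Monotone, binary features | Squared | 1 | ✗ |
| Theorem 1 | All convex families | Squared | 1, or at least exponential | ✓ |

**Borrowed ideas** Repairing one direction without damaging the others goes back to Goldreich et al. (2000). Deducing an acute angle from the invariance of a convex set is familiar from monotone operator theory (Brézis, 1973). Our Lemma 2 is a standard error bound in the style of Ekeland (1974), and replaces the gradient flow of Fei & Ferreira Pinto (2025). Theorem 2 encodes a grid cell by a sum of univariate functions, as in Kolmogorov (1957).

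## 3 The Cost of Prescribed Perturbation Curves

**Notation** Feature $i\in[N]$ takes values in a finite set $\mathcal X_i$ with a strictly positive distribution $\mu_i$. Unless stated otherwise, $\mathcal X=\prod_i\mathcal X_i$ carries the product distribution $\mu$. Norms and distances are those of the relevant $L^2$ space. A model is any $f:\mathcal X\to\mathbb R$. Its *curve* for feature $i$ in context $x_{-i}$ is $f(\cdot,x_{-i})$. The version centered at $c_i$ is

$$\Delta f_i(t,x_{-i})=f(t,x_{-i})-f(c_i,x_{-i}).$$

### 3.1 Visible cost and true cost

**Definition 1.** A *family* for feature $i$ is a nonempty closed set $\mathcal C_i\subseteq\mathbb R^{\mathcal X_i}$ that is invariant under adding constants. Let $K_i$ be the set of models whose curves for feature $i$ all lie in $\mathcal C_i$, and let $K=\bigcap_iK_i$. The *visible costs* and the *true cost* of $f$ are

$$e_i(f)=\operatorname{dist}^2(f,K_i)=\mathbb E\,\operatorname{dist}^2\big(f(\cdot,x_{-i}),\mathcal C_i\big),\qquad e(f)=\operatorname{dist}^2(f,K).$$

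We write $\kappa(\mathcal C_1,\dots,\mathcal C_N)$ for the least $\kappa\in[0,\infty]$ such that $e(f)\le\kappa\sum_ie_i(f)$ for every $f$.

Invariance under constants means that only centered curves are constrained. The prescriptions are always consistent, because $K$ contains $\sum_ih_i(x_i)$ whenever $h_i\in\mathcal C_i$. If $f$ is the regression function, then $e(f)$ is the excess squared risk of the best constrained model.

Let $\Gamma$ be a nonempty collection of families, each with its own feature distribution. We write $\kappa_N(\Gamma)$ for the supremum of $\kappa$ over choices of $N$ members of $\Gamma$, with repetition allowed.

### 3.2 Affine families and bands

**Definition 2.** A family is *affine* if it is an affine subspace. It is a *band* if it has the form

$$\{h:\ h(s)-h(t)\le b(s,t)\ \text{ for all }s,t\},\qquad b(s,t)\in\mathbb R\cup\{+\infty\}.$$

An affine family fixes the possible shapes of an effect and leaves their size free. Examples are linear curves and splines with given knots. A band limits how much the prediction can change between two feature values. Examples are monotonicity, slope bounds, and upper and lower envelopes for the centered curves.

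### 3.3 The classification

**Theorem 1.** *Let $\Gamma$ be a collection of convex families.*

*(a) If all members of $\Gamma$ are affine, or all are bands, then $\kappa_N(\Gamma)\le1$ for every $N$. That is,*

$$e(f)\le\sum_{i=1}^Ne_i(f)\quad\text{for every }f. \tag{1}$$

*Equality holds for every additive $f$.*

*(b) In every other case, there are $c>0$ and $\rho>1$ such that $\kappa_N(\Gamma)\ge c\rho^N$ for every $N$.*

The proof is in Appendix A.1. Several features of the statement deserve comment.

**There is no intermediate regime** If (1) holds up to any factor subexponential in $N$, then it holds with factor 1. Part (a) places no condition on smoothness, interaction order or the number of feature values.

**Familiar constraints fall on both sides** Monotonicity and slope bounds can be combined freely. On features with at least three values, convexity of the curves has an exponential hidden cost, and so does a positive bound on their variance. The two good kinds also do not mix. Requiring monotonicity in one feature and linearity in all others already has an exponential hidden cost (Lemma 4).

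**The exponential order is exact** For bounded families, part (b) has a matching upper bound on the logarithmic scale (Appendix A.2).

**Proposition 1.** *Let $\mathcal C$ be a convex family whose centered curves are uniformly bounded, and let $\mu_{\min}$ be the smallest probability of a feature value. Then $\kappa_N(\{\mathcal C\})=O(N\mu_{\min}^{-N})$.*

**Weak dependence is allowed** Let $\mu$ be any strictly positive distribution on $\mathcal X$. Define $e$ and $e_i$ as squared distances in $L^2(\mu)$, so that each curve is weighted by the conditional law of its feature. Set $\Theta_{ii}=0$ and, for $i\ne j$,

$$1+\Theta_{ij}=\max\frac{\mu(s,t,z)\,\mu(s',t',z)}{\mu(s,t',z)\,\mu(s',t,z)}.$$

The maximum is over $s,s'\in\mathcal X_i$, $t,t'\in\mathcal X_j$ and values $z$ of the remaining features. We prove the following in Appendix A.3.

**Proposition 2.** *If all families are affine or all are bands, and $\|\Theta\|_{\rm op}<1$, then $e(f)\le(1-\|\Theta\|_{\rm op})^{-1}\sum_ie_i(f)$.*

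## 4 Consequences for SLICE

We recall the definitions of Anonymous (2027), where each $\mathcal X_i\subset\mathbb R$ is compact and all functions are continuous. Laminar curves have the form

$$\gamma_r(t)=(1-\lambda(t,r))\,l(t)+\lambda(t,r)\,v(t),\qquad r\in[0,1]. \tag{2}$$

The boundary curves $l,v$ vanish at the center, and $\lambda(t,\cdot)$ increases strictly from 0 to 1. A model $g$ is a SLICE if each feature has such curves and a function $r_i$ with $\Delta g_i(\cdot,x_{-i})=\gamma_{r_i(x_{-i})}$. It is an A-SLICE if $\lambda(t,r)=r$ for every feature. Theorem 1 of that paper states that the A-SLICE models are exactly the functions

$$g(\boldsymbol x)=\alpha_\emptyset+\sum_ig_i(x_i)+\sum_{|S|\ge2}\alpha_S\prod_{k\in S}u_k(x_k),\qquad |u_k|\le1. \tag{3}$$

### 4.1 Bounds without order

An envelope is a band, so Theorem 1(a) applies. The conclusion extends to continuous features, with a guarantee at every input (Appendix A.4).

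**Corollary 1.** *Let the $\mathcal X_i$ be compact, $\mu$ a product distribution and $f$ continuous. Let $\underline b_i\le\overline b_i$ be continuous and vanish at $c_i$. For every $\varepsilon>0$ there is a continuous $g$ with $\underline b_i(x_i)\le\Delta g_i(\boldsymbol x)\le\overline b_i(x_i)$ for all $i$ and $\boldsymbol x$, and $\|f-g\|^2\le E+\varepsilon$, where*

$$E=\sum_i\mathbb E\,\operatorname{dist}^2\big(\Delta f_i(\boldsymbol x),[\underline b_i(x_i),\overline b_i(x_i)]\big).$$

*Suppose that $\underline b_i,\overline b_i$ are the pointwise minimum and maximum of the centered curves at $n\ge2$ independently sampled contexts. Then $E$ has mean at most $\sum_iW_i^2/(n+1)$, where $W_i$ is the largest vertical distance between two centered curves of feature $i$.*

Thus a finite ICE plot need not certify the model that produced it, but its envelope is a valid certificate for a nearby model.

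### 4.2 Order without bounds

If the model may choose its laminar families freely, ordering costs nothing, however tangled the curves of the target are.

**Theorem 2.** *Let the $\mathcal X_i$ be compact intervals, and let $\mu$ be any distribution on $\mathcal X$ with $\mu(x_i=c_i)=0$ for all $i$. Then SLICE models are dense in $L^2(\mu)$.*

The construction in Appendix A.5 separates the curves by steep, context-dependent changes next to the center, which can make the boundary curves enormous. Ordering therefore restricts accuracy only when the family is controlled in some further way, for instance by bounds.

### 4.3 Order and bounds together

Return to a finite feature. We call $\mathcal C=\{\gamma_r+\text{constant}:r\in[0,1]\}$ a *smooth laminar family* if $r\mapsto\gamma_r$ in (2) is continuously differentiable on $[0,1]$ with nonzero derivative. Such a family prescribes both an ordering and bounds. It need not be convex.

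**Theorem 3.** *Let $\mathcal C$ be a smooth laminar family. If its centered curves form the segment from $l$ to $v$, and $v-l$ takes exactly two values, then $\kappa_N(\{\mathcal C\})\le1$. Otherwise $\kappa_N(\{\mathcal C\})\ge c\rho^N$ for some $c>0$ and $\rho>1$.*

The simplest A-SLICE family consists of lines with slope in $[-1,1]$. On $m\ge3$ equally spaced, equally likely values, Appendix A.6 and Proposition 1 give

$$\Big(\frac{m(m+1)}{4m-2}\Big)^{N-1}\le\kappa_N\le O(Nm^N). \tag{4}$$

Theorem 3 concerns a ratio of costs for a fixed family. One might hope that the absolute cost stays small, or that other modulation functions $u_k$ and moderately wider bounds remove it. Our last result rules out both possibilities for A-SLICE (Appendix A.7).

**Theorem 4.** *Let $x_0,\dots,x_n$ be independent and uniform on $[-1,1]$, with centers 0. For $0<\theta\le1$, put*

$$F(\boldsymbol x)=x_0\cos\big(\theta(x_1+\dots+x_n)\big),\qquad B(g)=\sup_{\boldsymbol x}|\Delta g_0(\boldsymbol x)|.$$

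*(a) Prescribe lines with slope in $[-1,1]$ for feature 0, and lines with slope in $[-\theta,\theta]$ for the others. The total visible cost of $F$ is at most $n\theta^4/4$, and $B(F)=1$.*

*(b) Every A-SLICE $g$, of any order and with any modulation functions, satisfies*

$$1-\frac{\|F-g\|^2}{\operatorname{Var}F}\le6B(g)\,e^{-n\theta^2/36}.$$

*(c) Some A-SLICE $G$ has $\|F-G\|^2\le n\theta^4/4$ and $B(G)\le e^{n\theta^2/2}$.*

Take $\theta=n^{-1/3}$. The visible cost tends to zero, and A-SLICE can fit $F$ almost perfectly. Yet explaining even one percent of the variance requires bounds of size $\exp(\Omega(n^{1/3}))$, while the true effect never exceeds 1. A sharper certification algorithm cannot help, because $B(g)$ is an effect that the model actually attains.

## 5 Discussion and Conclusion

We have identified the convex prescriptions whose joint cost is controlled by single-feature plots. A designer may fix shapes and leave sizes free, or bound differences and leave shapes free. For any other convex prescription, small violations in every plot do not control the cost of a guarantee up to a subexponential factor. SLICE prescribes shape and size together, and each of its guarantees is cheaper alone than in combination.

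These results have limits. The lower bounds are worst-case statements and do not predict performance on a given benchmark. The upper bounds show that a nearby model exists, without giving an efficient way to evaluate it. The classification assumes independent, finite-valued features. Strong dependence, and nonconvex families beyond those of Theorem 3, remain open.

## A THEORETICAL RESULTS

### A.1 PROOF OF THE CLASSIFICATION

The proof of Theorem 1 rests on five lemmas. The first two give part (a). The third reduces part (b) to cones, and the last two construct the obstructions.

For convex families, let $P_i$ be the nearest-point projection onto $K_i$. It acts separately on each curve of feature $i$. Write $R_i(f)=f-P_if$. We use the standard facts that $P_i$ is 1-Lipschitz, that $\langle R_i(f),g-P_if\rangle\le0$ for $g\in K_i$, and that $e_i$ is convex with gradient $2R_i$.

#### A.1.1 FIRST LEMMA

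**Lemma 1** (Repairs do not oppose each other). *If all families are bands, or all are affine, then $\langle R_i(f),R_j(f)\rangle\ge0$ for all $f$ and $i\ne j$.*

*Proof.* We first show that $P_iK_j\subseteq K_j$.

Let $\pi$ be the projection onto a band. It commutes with adding constants. It also preserves pointwise order. To see this, let $h\le h'$, $p=\pi h$, $p'=\pi h'$ and $q=(p-p')_+$. Bands are closed under pointwise minimum and maximum, so $p-q$ and $p'+q$ lie in the band. Hence $\langle h-p,q\rangle\ge0\ge\langle h'-p',q\rangle$. Subtracting gives

$$\|q\|^2=\langle p-p',q\rangle\le\langle h-h',q\rangle\le0,$$

so $p\le p'$. Membership of $g$ in $K_j$ means that

$$g(\cdot,s,z)\le g(\cdot,t,z)+b_j(s,t)$$

as functions of $x_i$, for all $s,t\in\mathcal X_j$ and all values $z$ of the remaining features. Applying $\pi$ preserves these inequalities, so $P_ig\in K_j$.

For affine families $\mathcal C_i=h_i+V_i$, subtract the additive model $\sum_ih_i(x_i)$. The $P_i$ then become linear projections on different tensor factors. They commute, which gives the inclusion.

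In both cases $P_iP_jf\in K_j$, and so

$$e_j(P_if)\le\|P_if-P_iP_jf\|^2\le\|f-P_jf\|^2=e_j(f).$$

Convexity gives $e_j(P_if)\ge e_j(f)-2\langle R_j(f),R_i(f)\rangle$. The two inequalities prove the claim. □

#### A.1.2 SECOND LEMMA

**Lemma 2** (Error bound). *Let the families be convex, let $\mu$ be any strictly positive distribution, and let $\sigma>0$. If $\|\sum_iR_i(g)\|^2\ge\sigma\sum_i\|R_i(g)\|^2$ for all $g$, then $e(f)\le\sigma^{-1}\sum_ie_i(f)$ for all $f$.*

*Proof.* Put $\phi=(\sum_ie_i)^{1/2}$. Where $\phi>0$, its gradient is $\sum_iR_i/\phi$, of norm at least $\sqrt\sigma$. Fix $0<\tau<\sqrt\sigma$. The continuous, coercive function $\phi(g)+\tau\|g-f\|$ has a minimizer $g$. If $\phi(g)>0$, a short step along $-\nabla\phi(g)$ would decrease it. Thus $g\in K$. Comparison with $f$ gives $\tau\|g-f\|\le\phi(f)$. Let $\tau\uparrow\sqrt\sigma$. □

#### A.1.3 THIRD LEMMA

We call a family $T$ the *tangent cone* of $\mathcal C$ at $h\in\mathcal C$ if $\operatorname{dist}(k,\varepsilon^{-1}(\mathcal C-h))\to\operatorname{dist}(k,T)$ as $\varepsilon\downarrow0$, for every $k$. For convex $\mathcal C$, the rescaled sets increase, and $T$ is the closure of their union.

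**Lemma 3** (Reduction to cones). *For arbitrary families, adding a feature does not decrease $\kappa$. If $T_i$ is a tangent cone of $\mathcal C_i$ for each $i$, then $\kappa(\mathcal C_1,\dots,\mathcal C_N)\ge\kappa(T_1,\dots,T_N)$.*

*Proof.* For the first claim, replace $f$ by $f+h(x_{N+1})$ with $h\in\mathcal C_{N+1}$. The total visible cost is unchanged. A feasible model remains feasible when $x_{N+1}$ is fixed, so the true cost does not decrease.

For the second, assume that $\kappa=\kappa(\mathcal C_1,\dots,\mathcal C_N)$ is finite. Let $T_i$ be tangent at $h_i$, and put $M=\sum_ih_i(x_i)$. Fix $f$. As $\varepsilon\downarrow0$, the quantity $\varepsilon^{-2}e_i(M+\varepsilon f)$ converges to the visible cost $e_i^T(f)$ for $T_i$. Choose $g_\varepsilon$ with $M+\varepsilon g_\varepsilon\in K$ and

$$\|f-g_\varepsilon\|^2\le\kappa\sum_i\varepsilon^{-2}e_i(M+\varepsilon f).$$

A subsequence converges to some $g$. The curves of $g_\varepsilon$ lie in $\varepsilon^{-1}(\mathcal C_i-h_i)$, so those of $g$ lie in $T_i$. In the limit, $\|f-g\|^2\le\kappa\sum_ie_i^T(f)$. □

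#### A.1.4 FOURTH LEMMA

A *partition space* consists of all functions that are constant on the blocks of some partition.

**Lemma 4** (A sign constraint against linear constraints). *Let $V$ be a linear family that is not a partition space. Let $T$ be a family, possibly for a different feature, containing all nonnegative multiples of a curve $w$. Suppose that a linear functional $a$ is nonnegative on $T$ and that $a(w)=1$. Then there is $\rho>1$ such that, with $n$ copies of $V$,*

$$\kappa(T,V,\dots,V)\ge(\|a\|\,\|w\|)^{-2}\rho^n.$$

*Proof.* We claim that some $k\in V$ has a set of minimizers $A$ with $\mathbf 1_A\notin V$. Suppose not. Then we can raise the lowest value of any $k\in V$ to its second lowest while staying in $V$. By induction on the number of values, $V$ contains the indicators of all level sets of all its members. A generic $k\in V$ separates every pair of points that $V$ separates. Hence $V$ is the partition space of the level sets of this $k$, a contradiction.

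Shifting and scaling $k$ gives $\ell\in V$ with $\ell=0$ on $A$ and $\ell\ge1$ elsewhere. Let $p=\|\mathbf 1_A\|^2$ be the probability of $A$, and let $\pi$ be the orthogonal projection onto $V$. Since $\mathbf 1_A\notin V$,

$$\rho=p/\|\pi\mathbf 1_A\|^2>1. \tag{5}$$

Consider

$$f(x_0,\dots,x_n)=w(x_0)\Big(\sum_{j=1}^n\ell(x_j)-1\Big).$$

All curves for features $j\ge1$ lie in $V$. The curve for feature 0 lies in $T$ unless the context is in $A^n$, where it equals $-w$. Since $0\in T$, the total visible cost is at most $\|w\|^2p^n$.

Let $g\in K$ and put $H(x_{-0})=a\big((g-f)(\cdot,x_{-0})\big)$. Every curve of $H$ lies in $V$, so $H\in V^{\otimes n}$. Moreover $H\ge1$ on $A^n$. Therefore

$$p^n\le\langle H,\mathbf 1_A^{\otimes n}\rangle=\langle H,(\pi\mathbf 1_A)^{\otimes n}\rangle\le\|a\|\,\|g-f\|\,\|\pi\mathbf 1_A\|^n.$$

Squaring gives $e(f)\ge\|a\|^{-2}p^n\rho^n$. □

#### A.1.5 FIFTH LEMMA

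**Lemma 5** (Inequalities involving three or more values). *Let $(a_s)$ have sum zero and support $S$ of size $q\ge3$. Let $\mathcal H=\{h:\sum_sa_sh(s)\ge0\}$. There are $c>0$ and an integer $k$ such that $\kappa_{1+Dqk}(\{\mathcal H\})\ge c\,2^D$ for every $D\ge1$.*

*Proof.* We build a model with a single violating curve, whose repair forces changes throughout a large tree. A *line* is the set of inputs obtained by varying one coordinate.

Changing the sign of all functions if necessary, assume that at least two $a_s$ are positive. For each $s\in S$, choose $\bar s\in S$ with $a_sa_{\bar s}<0$. Put $\alpha=\min_S|a_s|/\max_S|a_s|$, and choose $k$ with $k\mu_{\min}\alpha^2/q^2\ge2$.

*The tree.* We use one coordinate at level 0. At each level $d\in[D]$ we use the coordinates $(d,s,j)$, where $s\in S$ and $j\in[k]$. The *default* value of $(d,s,j)$ is $\bar s$.

The *root line* varies the level-0 coordinate and leaves all others at their defaults. Its point with value $s\in S$ is a *node* of depth 0 with *label* $s$. A node of depth $d-1<D$ with label $s$ has $k$ *branch lines*, namely the lines through it in the directions $(d,s,j)$. The node itself occupies position $\bar s$ on each of them. The point at position $t\in S\setminus\{\bar s\}$ is a child, of depth $d$ and label $t$.

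Thus a node of depth $d$ has exactly one non-default coordinate at each of the levels $1,\dots,d$, and none at later levels. Its coordinates determine its ancestors.

*Every other line contains at most one node.* Suppose that two nodes differ in exactly one coordinate, at level $d$.

First suppose that $d=0$, or that both are non-default in this coordinate. Their ancestors at depth $d$, possibly the nodes themselves, have different labels. If one node had depth greater than $d$, its non-default coordinate at level $d+1$ would be indexed by its ancestor's label. That coordinate would be default in the other node, giving a second difference. Hence both have depth $d$, and they lie on the root line or on a common branch line.

Otherwise $d\ge1$ and exactly one node is non-default in this coordinate. The other then has no non-default coordinate at level $d$. Since they agree at all other levels, they are child and parent, and again lie on a branch line.

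*The model.* Fix $h$ with $\sum_sa_sh(s)=-1$. Set $f=h(s)$ on the depth-0 node with label $s$ and on all its descendants. At every input that is not a node, set $f(\boldsymbol x)=L^{1+p(\boldsymbol x)}$, where $p(\boldsymbol x)$ counts the coordinates with $a_{x_i}>0$, and $L\ge1$ is large.

The $a$-weighted sum of $f$ is $-1$ on the root line and $0$ on each branch line. Consider any other line, and let $p$ count its fixed coordinates with positive coefficient. At least one position with $a_s>0$ is not a node, and has value $L^{p+2}$. Positions with $a_s<0$ that are not nodes have value $L^{p+1}$. The weighted sum is therefore at least

$$\min_S|a_s|\,L^{p+2}-\|a\|_1\big(L^{p+1}+\|h\|_\infty\big),$$

which is positive for large $L$. Only the root line violates its constraint. If $\omega$ is the probability of its context, the total visible cost is $\omega\operatorname{dist}^2(h,\mathcal H)$.

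*The repair.* Let $g\in K$ and $\delta=g-f$. Say that a node $z$ with label $s$ is *pushed by* $\tau>0$ if $a_s\delta(z)\ge\tau$. The constraint on the root line shows that some depth-0 node is pushed by $1/q$. If a node $z$ with label $s$ is pushed by $\tau$, then on each of its branch lines the children $z_t$ satisfy

$$\sum_{t\in S\setminus\{\bar s\}}a_t\delta(z_t)\ge-a_{\bar s}\delta(z)\ge\alpha\tau.$$

So each of these $k$ lines has a child pushed by $\alpha\tau/q$. By induction, at least $k^D$ distinct nodes of depth $D$ are pushed by $q^{-1}(\alpha/q)^D$. Each has probability at least $\omega\mu_{\min}^{D+1}$. Hence

$$\|g-f\|^2\ge\frac{\omega\mu_{\min}}{q^2\max_sa_s^2}\Big(\frac{k\mu_{\min}\alpha^2}{q^2}\Big)^D\ge\frac{\omega\mu_{\min}}{q^2\max_sa_s^2}\,2^D.$$

Dividing by the visible cost cancels $\omega$ and proves the lemma. □

#### A.1.6 PROOF OF THE THEOREM

*Proof of (a).* Lemma 1 gives the hypothesis of Lemma 2 with $\sigma=1$, which proves (1). Now let $f$ be additive and $g\in K$. By convexity, $\mathbb E[g\mid x_i]\in\mathcal C_i$. Centered functions of different features are orthogonal, so

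$$\|f-g\|^2\ge\sum_i\operatorname{Var}\big(\mathbb E[f-g\mid x_i]\big)\ge\sum_ie_i(f).$$

This proves equality.

*Proof of (b).* We use Theorem 18.8 of Rockafellar (1970): a closed convex set with nonempty interior in a finite-dimensional space is the intersection of its *tangent half-spaces*. These are the supporting half-spaces at boundary points where the supporting hyperplane is unique.

We apply this to a convex family inside its affine hull. Let $V$ be the direction space of that hull, which contains the constants. At relative interior points, the tangent cone is $V$. At the point of contact of a tangent half-space, it is $\{k\in V:a(k)\ge0\}$. Here $a$ is a nonzero functional on $V$, and it vanishes on constants because the family is invariant under them.

By assumption, $\Gamma$ has a member $\mathcal C'$ that is not affine and a member $\mathcal C$ that is not a band. They may coincide. Since $\mathcal C'$ differs from its affine hull, it has a tangent half-space. The corresponding cone $T$ satisfies the hypothesis of Lemma 4. Let $V$ be the direction space of $\mathcal C$.

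If $V$ is not a partition space, Lemmas 3 and 4 give exponential growth of $\kappa(\mathcal C',\mathcal C,\dots,\mathcal C)$.

Suppose that $V$ is a partition space. The affine hull of $\mathcal C$ is then a band, since it is defined by fixing differences within blocks. The functional of a tangent half-space has one coefficient per block, and these sum to zero. If exactly two are nonzero, the half-space is a bound on one difference. If this held for every tangent half-space, $\mathcal C$ would be a band. So some functional has at least three nonzero coefficients.

Merge each block into a single feature value and add the probabilities. Every model feasible for the corresponding cone is constant on products of blocks, and merging preserves distances between such functions. Lemmas 3 and 5 therefore give $\kappa_{1+Dqk}(\{\mathcal C\})\ge c\,2^D$.

Finally, $\kappa_N(\Gamma)$ is nondecreasing in $N$ by Lemma 3, and $\kappa_1(\Gamma)=1$. After adjusting $c$, the exponential bound holds for every $N$. □

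### A.2 THE UPPER BOUND FOR BOUNDED FAMILIES

*Proof of Proposition 1.* Choose $h$ in the relative interior of $\mathcal C$, and let $V$ be the direction space. Choose $r,R>0$ such that $\mathcal C-h$ contains the ball of radius $r$ in $V$, and every member of $\mathcal C-h$ has variance at most $R^2$.

Put $E=\sum_ie_i(f)$. Theorem 1(a), applied to the affine hull, gives $f_1$ with all curves in $h+V$ and $\|f-f_1\|\le\sqrt E$. Then $e_i(f_1)\le4E$. Hence every curve of $f_1$ is within $\delta=2\sqrt E\,\mu_{\min}^{-(N-1)/2}$ of $\mathcal C$.

Let $M$ be $\sum_ih(x_i)$ plus the constant that gives $f_1-M$ mean zero. By convexity, every curve of $f_1-M$ lies in $(1+\delta/r)(\mathcal C-h)$. Thus

$$g=M+\frac{f_1-M}{1+\delta/r}\in K.$$

The Efron–Stein inequality, which is (1) for constant curves, gives $\|g-M\|\le R\sqrt N$. Therefore $\|f-g\|\le\sqrt E+(\delta/r)R\sqrt N$, which proves the claim. □

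### A.3 DEPENDENT FEATURES

*Proof of Proposition 2.* Fix $i\ne j$ and values $z$ of the other features. Write $p(s,t)=\mu(s,t,z)$ and $e^J=1+\Theta_{ij}$. For fixed $s_0,t_0$, the measure

$$\nu(s,t)=p(s,t_0)\,p(s_0,t)/p(s_0,t_0)$$

is a multiple of a product distribution, and $p=e^{2\tau}\nu$ for a function $\tau$ with $|\tau|\le J/2$.

On this slice, let $R_i$ and $U_i$ be the residuals of $f$ for projection onto $K_i$ under $p$ and under $\nu$. Put $A_i=e^\tau R_i$. The projection inequalities are $\langle R_i,R_i-U_i\rangle_p\le0$ and $\langle U_i,U_i-R_i\rangle_\nu\le0$. Their sum can be written as

$$\|U_i-A_i\cosh\tau\|_\nu^2\le\|A_i\sinh\tau\|_\nu^2.$$

It follows that $\|U_i-A_i\|_\nu\le\eta\|A_i\|_\nu$ with $\eta=e^{J/2}-1$. The same holds for $j$. Lemma 1 gives $\langle U_i,U_j\rangle_\nu\ge0$, and $2\eta+\eta^2=\Theta_{ij}$. Hence

$$\langle R_i,R_j\rangle_p=\langle A_i,A_j\rangle_\nu\ge-\Theta_{ij}\|R_i\|_p\|R_j\|_p.$$

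Summing over $z$ and using Cauchy–Schwarz gives the same inequality in $L^2(\mu)$. Thus $\|\sum_iR_i\|^2\ge(1-\|\Theta\|_{\rm op})\sum_i\|R_i\|^2$, and Lemma 2 applies. □

### A.4 CERTIFYING AN ENVELOPE

*Proof of Corollary 1.* Define the clipping map

$$Q_ig(t,y)=\operatorname{median}\big\{g(t,y),\ g(c_i,y)+\underline b_i(t),\ g(c_i,y)+\overline b_i(t)\big\}.$$

It preserves continuity and enforces envelope $i$. On each curve it preserves order and commutes with constants. As in Lemma 1, it therefore preserves every other envelope that already holds.

For small $\eta>0$, choose finite sets $G_i\subseteq\mathcal X_i$ containing $c_i$, and continuous partitions of unity $(\psi_{i,a})_{a\in G_i}$ with $\psi_{i,a}$ supported within distance $\eta$ of $a$. Give $a$ the probability $\nu_i(a)=(1-\eta)\int\psi_{i,a}\,d\mu_i+\eta/|G_i|$. The product $\nu$ converges weakly to $\mu$ as $\eta\to0$.

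On the grid, the visible cost of feature $i$ is at most $\|f-Q_if\|_\nu^2$. These quantities sum to $E+o(1)$. Theorem 1(a) gives a grid model $g^\circ$ that obeys all envelopes and has $\|f-g^\circ\|_\nu^2\le E+o(1)$.

Interpolate by $Ig^\circ(\boldsymbol x)=\sum_{\boldsymbol a}g^\circ(\boldsymbol a)\prod_i\psi_{i,a_i}(x_i)$. Jensen's inequality gives $\|Ig^\circ-If\|_\mu^2\le(1-\eta)^{-N}\|g^\circ-f\|_\nu^2$, and $If\to f$ uniformly.

A difference of values of $g^\circ$ at $a,a'\in G_i$ in the same context lies in $[\underline b_i(a)-\overline b_i(a'),\ \overline b_i(a)-\underline b_i(a')]$. By uniform continuity of the envelopes, $Ig^\circ$ violates them by $o(1)$ uniformly. Thus $g=Q_N\cdots Q_1Ig^\circ$ obeys every envelope and differs from $Ig^\circ$ by $o(1)$ uniformly. This proves the first claim.

For the second, fix $i$ and $t$. The values of $\Delta f_i(t,\cdot)$ at the $n$ sampled contexts and one fresh context are exchangeable. Sum, over these $n+1\ge3$ values, the squared distance to the interval spanned by the others. Only the smallest and largest values contribute, and the two gaps sum to at most $W_i$. The total is at most $W_i^2$, so the fresh value contributes at most $W_i^2/(n+1)$ in expectation. Integrate over $t$ and sum over $i$. □

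### A.5 UNIVERSALITY OF SLICE

*Proof of Theorem 2.* The case $N=1$ is immediate, so let $N\ge2$. It suffices to approximate a function $F$ that is constant on the cells of a finite grid whose walls are $\mu$-null and include the hyperplanes $x_i=c_i$. Such functions approximate every continuous function uniformly.

Number the intervals in each coordinate by distinct elements of $\{0,\dots,m-1\}$. Let $d_i(x_i)$ be $m^{i-1}$ times the number of the interval containing $x_i$. The integer $\sum_id_i$ determines the cell. Choose a continuous piecewise linear $\varphi$, constant on $(-\infty,0]$, with $\varphi(\sum_id_i)=F$. Let $\Lambda>0$ be a Lipschitz constant for $\varphi$. Put $Q=m^N$, $L=NQ$ and

$$\Phi(s)=\varphi(s-NL)+\Lambda\,(NL-s)_+^2.$$

Choose continuous $z_i:\mathcal X_i\to[0,L+Q]$ with $z_i(c_i)=0$, and with $z_i=L+d_i$ at distance more than $\eta$ from the walls. Set $g=\Phi(\sum_iz_i)$. Then $g=F$ away from the walls, and $g$ is bounded uniformly in $\eta$. Hence $g\to F$ in $L^2(\mu)$ as $\eta\to0$.

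It remains to check laminarity. Fix $i$ and let $s=\sum_{j\ne i}z_j(x_j)$. Then $0\le s\le s^*$, where $s^*=(N-1)(L+Q)=NL-Q$. The centered curve is $t\mapsto D(z_i(t),s)$, where $D(a,s)=\Phi(s+a)-\Phi(s)$.

Let $a>0$ and $s\in[0,s^*]$. If $s+a<NL$, then $\partial_sD=2\Lambda a>0$. If $s+a>NL$, then $\partial_sD\ge-\Lambda+2\Lambda Q>0$ apart from finitely many $s$. So $D(a,\cdot)$ is strictly increasing. Define $r_i=s/s^*$ and

$$l(t)=D(z_i(t),0),\qquad v(t)=D(z_i(t),s^*),\qquad \lambda(t,r)=\frac{D(z_i(t),rs^*)-l(t)}{v(t)-l(t)}.$$

For $0<z_i(t)\le Q$, the function $D(z_i(t),\cdot)$ is affine, so $\lambda(t,r)=r$. Setting $\lambda(t,r)=r$ where $z_i(t)=0$ therefore makes $\lambda$ continuous. Both $l$ and $v$ vanish at $c_i$, and (2) holds. □

### A.6 SMOOTH LAMINAR FAMILIES

*Proof of Theorem 3.* Write $\gamma'_r$ for the derivative in $r$. It is nonzero and vanishes at the center, so it is not a constant function. Also $l\ne v$, so $r\mapsto\gamma_r$ is injective. The centered curves thus form a compact embedded $C^1$ arc. The tangent cone of $\mathcal C$ is $\operatorname{span}\{1,\gamma'_r\}$ for $0<r<1$. At $r=0$ it is $T=\{\beta\gamma'_0+\text{constant}:\beta\ge0\}$. This $T$ satisfies the hypothesis of Lemma 4 with $w=\gamma'_0-\mathbb E\gamma'_0$ and $a=\langle\cdot,w\rangle/\|w\|^2$, and $\|a\|\,\|w\|=1$.

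Suppose that $\gamma'_r$ takes at least three values for some $0<r<1$. The two-dimensional space $\operatorname{span}\{1,\gamma'_r\}$ is then not a partition space. Lemmas 3 and 4 give $\kappa_N\ge\rho^{N-1}$.

Otherwise every such $\gamma'_r$ is a nonzero multiple of an indicator. The continuous map $r\mapsto\gamma'_r/\|\gamma'_r\|$ takes finitely many values on $(0,1)$, so it is constant. The arc is then a segment with $v-l=\beta\mathbf 1_A$. Membership of $h$ in $\mathcal C$ says that $h-l$ is constant on $A$ and on its complement, with difference between $0$ and $\beta$. This is a band, and Theorem 1(a) applies. □

For (4), take $A$ in (5) to be an endpoint of the feature range. Then $p=1/m$ and $\|\pi\mathbf 1_A\|^2=m^{-2}\big(1+3\tfrac{m-1}{m+1}\big)$, so $\rho=m(m+1)/(4m-2)$.

### A.7 THE BOUNDS OF AFFINE SLICE

*Proof of Theorem 4.* Write $Z=x_1+\dots+x_n$.

(a) The curves of feature 0 are lines with slope $\cos\theta Z$. By Taylor's theorem, every other curve is uniformly within $\theta^2/2$ of a line with slope in $[-\theta,\theta]$. Each of these $n$ features has visible cost at most $\theta^4/4$.

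(b) Write $g$ in the form (3), and put

$$H(x_1,\dots,x_n)=\mathbb E_{x_0}[x_0\,g]=\mathbb E_{x_0}[x_0\,\Delta g_0].$$

Then $|H|\le B(g)/2$ and $\langle F,g\rangle=\mathbb E[H\cos\theta Z]$. Terms of (3) that do not involve $x_0$ disappear, so $H$ is a multi-affine polynomial in $u_1,\dots,u_n$.

Rescale each nonconstant $u_j$ affinely to a function $p_j$ with minimum 0 and maximum 1. If $u_j$ is constant, set $p_j=0$. Write $H=\widetilde H(p_1,\dots,p_n)$ with $\widetilde H$ multi-affine. Given $\boldsymbol x$, draw independent bits $\xi_j$ with means $p_j(x_j)$. Then $H=\mathbb E[\widetilde H(\xi)\mid\boldsymbol x]$. Every possible value $\widetilde H(\xi)$ is a value of $H$, obtained by placing each $x_j$ at a minimizer or maximizer of $u_j$. Hence $|\widetilde H(\xi)|\le B(g)/2$. The pairs $(x_j,\xi_j)$ are independent, so

$$|\langle F,g\rangle|\le\frac{B(g)}2\prod_{j=1}^n\mathbb E\big|\mathbb E[e^{\mathrm i\theta x_j}\mid\xi_j]\big|. \tag{6}$$

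One bit cannot locate a uniform variable accurately. The distance from $x_j$ to any two-point set is at most $r$ with probability at most $2r$. Therefore

$$\mathbb E\operatorname{Var}(x_j\mid\xi_j)\ge\int_0^{1/2}2r(1-2r)\,dr=\frac1{12}.$$

Let $x_j'$ be a conditionally independent copy of $x_j$ given $\xi_j$. Since $\cos y\le1-y^2/3$ for $|y|\le2$,

$$\mathbb E\big|\mathbb E[e^{\mathrm i\theta x_j}\mid\xi_j]\big|^2=\mathbb E\cos\big(\theta(x_j-x_j')\big)\le1-\frac{\theta^2}{18}.$$

By Cauchy–Schwarz, each factor in (6) is at most $e^{-\theta^2/36}$. Thus

$$\|F\|^2-\|F-g\|^2\le2\langle F,g\rangle\le B(g)\,e^{-n\theta^2/36}.$$

Finally, $\mathbb EF=0$ and $\|F\|^2=\frac16\big(1+(\frac{\sin2\theta}{2\theta})^n\big)\ge\frac16$. This proves (b).

(c) Let $q(t)=\alpha+\mathrm i\beta t$ be the orthogonal projection of $e^{\mathrm i\theta t}$ onto affine functions. Here $\alpha=\mathbb E\cos\theta t$ and $\beta=3\,\mathbb E[t\sin\theta t]$, so $|\alpha|\le1$ and $|\beta|\le\theta$. Comparison with $1+\mathrm i\theta t$ gives $1-\|q\|^2\le\theta^4/4$. The model $G=x_0\operatorname{Re}\prod_{j=1}^nq(x_j)$ is multi-affine, so it is an A-SLICE. Since $\prod_jq(x_j)$ is an orthogonal projection of $e^{\mathrm i\theta Z}$,

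$$\|F-G\|^2\le1-\|q\|^{2n}\le n\theta^4/4.$$

Moreover $B(G)\le(1+\theta^2)^{n/2}\le e^{n\theta^2/2}$. □
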